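\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\Regret}{\mathrm{Regret}}
\newcommand{\Violation}{\mathrm{Violation}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\yb}{\mathbf{y}}
\newcommand{\zb}{\mathbf{z}}
\newcommand{\gb}{\mathbf{g}}
\newcommand{\hb}{\mathbf{h}}
\newcommand{\pb}{\mathbf{p}}
\newcommand{\qb}{\mathbf{q}}
\newcommand{\Qb}{\mathbf{Q}}
\newcommand{\lb}{\boldsymbol{\ell}}
\newcommand{\lam}{\boldsymbol{\lambda}}
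\newcommand{\tx}{\tilde{\mathbf{x}}}
\newcommand{\ty}{\tilde{\mathbf{y}}}
\newcommand{\ip}[2]{\langle #1,\, #2\rangle}

\title{A Short Proof of the Gradient-Variation Bound for\\ Online Convex Optimization with Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider online convex optimization with fixed functional constraints that need only hold in the long run. Qiu, Wei and Kolar proved that, under Slater's condition, their online primal-dual mirror-prox algorithm has regret of order $\sqrt{V_*(T)}$ and constant constraint violation in a general normed space, where $V_*(T)$ is the gradient variation. The hard part of their proof is to bound the dual variable, on which the step size itself depends. We give a self-contained proof of about two pages, for the same algorithm, parameters and assumptions. It uses a single inequality twice: on the whole horizon to bound the regret, and on the rounds since the dual variable was last small to bound that variable. The proof also sharpens the theorem, in that the inverse Slater margin is added to $\sqrt{V_*(T)}$ instead of multiplying it. The probability simplex case follows by changing one constant.
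\end{abstract}

\section{Introduction}

In online convex optimization (OCO), a learner picks a point $\xb_t$ in each round $t=1,\dots,T$ and is then shown a convex loss $f^t$. Its performance over a feasible set $\cX$ is measured by
\begin{align*}
\Regret(T)=\sum_{t=1}^T f^t(\xb_t)-\sum_{t=1}^T f^t(\xb^*),
\qquad \xb^*\in\argmin_{\xb\in\cX}\sum_{t=1}^T f^t(\xb).
\end{align*}
For smooth losses, the worst-case rate $\sqrt T$ can be refined to the square root of the \emph{gradient variation} \citep{chiang2012,yang2014},
\begin{align*}
V_*(T)=\sum_{t=1}^T\max_{\xb\in\cX_0}\|\nabla f^t(\xb)-\nabla f^{t-1}(\xb)\|_*^2 .
\end{align*}
Here $\cX_0\supseteq\cX$ is the set in which the learner plays. We are concerned with the case
$\cX=\{\xb\in\cX_0: g_k(\xb)\le 0,\ k=1,\dots,K\}$, where projecting onto $\cX_0$ is cheap and projecting onto $\cX$ is not. The learner may leave $\cX$, and must then also control
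\begin{align*}
\Violation(T,k)=\sum_{t=1}^T g_k(\xb_t).
\end{align*}

\citet{qiu2023} showed that two mirror descent steps per round suffice for gradient-variation regret together with $\cO(1)$ violation. Their algorithm keeps a dual variable, or virtual queue. Since the constraints are linearized, the proximal weight (the inverse step size) has to grow linearly with the queue, and this weight reappears as an error term in the drift of the queue. To break the circle, they sum the drift over windows of a fixed length, estimate how far the queue moves inside a window, and bound the queue in terms of the final weight by contradiction. They then tune the window length so that the resulting inequality can be solved for the weight. The first window, the last window and short horizons are treated separately. This suggests a question:
\begin{center}
\emph{Can the queue be bounded without showing that it ever has negative drift?}
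\end{center}

It can. Let $M$ be the largest size that the suitably rescaled queue reaches. Over any interval of rounds, however long, all errors caused by the proximal weight add up to $\cO(1+M)$. Consider the interval that starts when the queue was last below a fixed threshold and ends when it reaches $M$. On this interval, Slater's condition cancels the losses round by round, so the \emph{squared} queue grows by only $\cO(1+M)$. Hence $M^2=\cO(1+M)$, and $M=\cO(1)$. In the original proof the error, which is linear in $M$, is paid for by the Slater drift, which is linear too. That is why windows of a tuned length are needed there. Here the error is paid for by $M^2$.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|}
\hline
Analysis & Regret & Constraint Violation & Queue Argument\\ \hline
\citet{qiu2023} & $(1+\varsigma^{-1})\,S$ & $1+\varsigma^{-1}$ & negative drift over tuned windows\\ \hline
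\textbf{This work} & $S+\varsigma^{-1}$ & $1+(\varsigma S)^{-1}$ & one interval, one quadratic inequality\\ \hline
\end{tabular}
\caption{Two analyses of the same algorithm. Here $S=(V_*(T)+L_f^2+1)^{1/2}\ge1$, $L_f$ is the smoothness constant of the losses, and $\varsigma$ is the Slater margin. Other constants are suppressed.}
\label{tab:comparison}
\end{table}

\vspace{5pt}
\noindent\textbf{Contributions.}
\begin{itemize}
\item We prove the regret and violation theorems of \citet{qiu2023} from two short lemmas. Nothing is assumed beyond elementary facts about convex functions.
\item The constants are explicit, and their dependence on the Slater margin improves as shown in Table~\ref{tab:comparison}.
\item The same argument gives their theorems for the probability simplex, with no second analysis of the queue.
\end{itemize}

\subsection{Related Work}\label{sec:related}

Gradient-variation bounds go back to \citet{chiang2012} and \citet{yang2014}, whose methods are online relatives of mirror-prox \citep{nemirovski2004}. Our treatment of the two primal steps is the standard one from this literature; see also \citet{rakhlin2013}. Recently \citet{yuzhao2026} simplified the derivation of dynamic and universal gradient-variation bounds, in a setting without long-term constraints.

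OCO with long-term constraints was studied by \citet{mahdavi2012} and \citet{jenatton2016}. The queue update used below is due to \citet{yuneely2017a}. With it, \citet{yuneely2020} obtained $\cO(\sqrt T)$ regret and $\cO(1)$ violation. They keep the exact constraint functions in the primal step, so their proximal weight is constant and the circularity described above does not arise. Drift over windows is used for time-varying and stochastic constraints by \citet{neelyyu2017}, \citet{yuneelywei2017} and \citet{wei2020}. Later work treats predictions under adversarial constraints \citep{lekeufack2024} and removes Slater's condition \citep{yuleelee2026}, with violation bounds that in general grow with $T$. For the theorem considered here, the only earlier proof we know is that of \citet{qiu2023}. Our Lemma~\ref{lem:interval} is a summed form of their per-round estimate, derived more directly from the same ingredients. The main change is Lemma~\ref{lem:queue}.

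That lemma combines two ideas that have precedents. First, looking back to the start of a busy period is classical in queueing theory \citep{loynes1962}. In online learning, \citet{castiglioni2023} and \citet{bernasconi2024} showed that regret bounds on all intervals, together with a strictly feasible point, keep dual variables bounded; see also \citet{chiefari2026}. Second, \citet{yuneely2017b} linearize the constraints, let the proximal weight grow with the queue, and control both by bounding the queue by the square root of the weight. Their objective is fixed, and their argument uses a Lagrange multiplier of that fixed program.

\section{Problem Setup}\label{sec:prob}

Fix a norm $\|\cdot\|$ on $\RR^d$ with dual norm $\|\cdot\|_*$. Write $[n]=\{1,\dots,n\}$ and $\gb=(g_1,\dots,g_K)^\top$. Maxima and inequalities between vectors are coordinatewise. The function $f^0$ is known before the first round; one may take $f^0=0$. All assumptions in this paper are those of \citet{qiu2023}.

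\begin{assumption}\label{assump:global}
The set $\cX_0\subset\RR^d$ is convex and compact, and the functions $f^t$ and $g_k$ are convex and differentiable. For all $\xb,\yb\in\cX_0$, $t\ge0$ and $k\in[K]$:
\begin{itemize}
\item[a)] $\|\nabla f^t(\xb)\|_*\le F$ and $\|\nabla f^t(\xb)-\nabla f^t(\yb)\|_*\le L_f\|\xb-\yb\|$;
\item[b)] $\|\gb(\xb)\|_1\le G$, $\ |g_k(\xb)-g_k(\yb)|\le H_k\|\xb-\yb\|$, and $\|\nabla g_k(\xb)-\nabla g_k(\yb)\|_*\le L_g\|\xb-\yb\|$.
\end{itemize}
\end{assumption}

\begin{assumption}[Slater's Condition]\label{assump:slater}
Some $\breve\xb\in\cX_0$ and $\varsigma>0$ satisfy $\max_k g_k(\breve\xb)\le-\varsigma$.
\end{assumption}

Put $H=\sum_kH_k$, and let $\delta$ be the diameter of $\cX_0$ in the norm $\|\cdot\|$. Let $\omega$ be $\rho$-strongly convex on $\cX_0$ in this norm. Its Bregman divergence, defined whenever $\omega$ is differentiable at $\yb$, is
\begin{align*}
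D(\xb,\yb)=\omega(\xb)-\omega(\yb)-\ip{\nabla\omega(\yb)}{\xb-\yb}\ \ge\ \frac\rho2\|\xb-\yb\|^2 .
\end{align*}

\section{Algorithm}\label{sec:alg}

Algorithm~\ref{alg:ompd} is the method of \citet{qiu2023}, unchanged. It has a scale $\gamma>0$ and proximal weights $\alpha_t>0$. Round $t$ begins with the dual update
\begin{align}
\Qb(t)=\max\{-\gamma\gb(\xb_{t-1}),\ \Qb(t-1)+\gamma\gb(\xb_{t-1})\}. \label{eq:dual}
\end{align}
The constraints enter the two primal steps through $\hb_t=\gamma\sum_{k}[Q_k(t)+\gamma g_k(\xb_{t-1})]\nabla g_k(\xb_{t-1})$:
\begin{align}
\xb_t&=\argmin_{\xb\in\cX_0}\ \ip{\nabla f^{t-1}(\xb_{t-1})+\hb_t}{\xb}+\alpha_tD(\xb,\tx_t), \label{eq:primal}\\
\tx_{t+1}&=\argmin_{\xb\in\cX_0}\ \ip{\nabla f^{t}(\xb_{t})+\hb_t}{\xb}+\alpha_tD(\xb,\tx_t). \label{eq:inter}
\end{align}
For the analysis, \eqref{eq:dual} also defines $\Qb(T+1)$.

\begin{algorithm}[ht]
\caption{Online Primal-Dual Mirror-Prox \citep{qiu2023}}\label{alg:ompd}
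\begin{algorithmic}[1]
\STATE Take any $\xb_0,\tx_1\in\cX_0$ and set $\Qb(0)=\mathbf 0$.
\FOR{$t=1,\dots,T$}
\STATE Compute $\Qb(t)$ by \eqref{eq:dual} and $\xb_t$ by \eqref{eq:primal}.
\STATE Play $\xb_t$ and observe $\nabla f^t(\xb_t)$.
\STATE Compute $\tx_{t+1}$ by \eqref{eq:inter}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Main Results}\label{sec:main}

Until Section~\ref{sec:extension}, the divergence is taken to be bounded.

\begin{assumption}\label{assump:bounded}
For all $\xb,\yb\in\cX_0$, the divergence $D(\xb,\yb)$ is defined and at most $R^2$.
\end{assumption}

Let $S=(V_*(T)+L_f^2+1)^{1/2}$. The parameters chosen by \citet{qiu2023} are $\eta=1/S$, $\gamma=\sqrt S$, $\alpha_0=0$ and
\begin{align}
\begin{aligned}\label{eq:alpha}
\alpha_t&=\max\big\{2\rho^{-1}(\gamma^2L_gG+\eta L_f^2+\eta^{-1}+\xi_t),\ \alpha_{t-1}\big\},\\
\xi_t&=\gamma L_g\|\Qb(t)\|_1+\gamma^2(L_gG+H^2).
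\end{aligned}
\end{align}
Our bounds use $r=R\sqrt{2/\rho}$, which is at least $\delta$, and the constants
\begin{align}\label{eq:constants}
C=1+G^2+2r^2(2+H^2+2L_gG),\qquad C'=4KL_gr^2+\sqrt K\,\big(2G+\sqrt{2C}\big).
\end{align}
In this section, $\cO$ hides only factors polynomial in $R,H,F,G,L_g,K$ and $1/\rho$.

\begin{theorem}[Regret]\label{thm:regret}
Let Assumptions \ref{assump:global}, \ref{assump:slater} and \ref{assump:bounded} hold. With the parameters above, Algorithm~\ref{alg:ompd} satisfies
\begin{align*}
\Regret(T)\le 2(C+L_gr^2C')\,S+\frac{2\sqrt K L_gr^2F\delta}{\varsigma}
=\cO\Big(\sqrt{V_*(T)+L_f^2+1}+\varsigma^{-1}\Big).
\end{align*}
\end{theorem}

\begin{theorem}[Constraint Violation]\label{thm:violation}
In the setting of Theorem~\ref{thm:regret}, for every $k\in[K]$,
\begin{align*}
\Violation(T,k)\le C'+\frac{\sqrt KF\delta}{\varsigma S}=\cO\big(1+(\varsigma S)^{-1}\big).
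\end{align*}
\end{theorem}

These statements compare with the original ones as follows.
\begin{itemize}
\item[1.] \citet{qiu2023} prove regret $\cO((1+\varsigma^{-1})S+\varsigma^{-1})$ and violation $\cO(1+\varsigma^{-1})$, which they abbreviate to $\cO(\max\{\sqrt{V_*(T)},L_f\})$ and $\cO(1)$. Both bounds follow from ours, because $S\ge1$.
\item[2.] The margin may shrink as the variation grows. The regret is $\cO(S)$ and the violation is $\cO(1)$ uniformly over $\varsigma\ge1/S$.
\end{itemize}

\begin{remark}
As in the original theorem, the tuning uses $V_*(T)$ but not $\varsigma$. The proof is unchanged if $V_*(T)$ is replaced by any upper bound in the definition of $S$.
\end{remark}

\section{Theoretical Analysis}\label{sec:theory}

We first rescale, which removes $\gamma$, $\eta$ and $\rho$. Define
\begin{align*}
\qb_t=\frac{\Qb(t)}{\gamma},\qquad
\lam_t=\qb_t+\gb(\xb_{t-1}),\qquad
\lb_t=\frac{\nabla f^t(\xb_t)}{S},\qquad
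\pb_t=\sum_{k=1}^K\lambda_{t,k}\nabla g_k(\xb_{t-1}),\qquad
B=\frac2\rho D .
\end{align*}
Then $\hb_t=S\pb_t$ and $\|\xb-\yb\|^2\le B(\xb,\yb)\le r^2$. The dual update becomes
$\qb_t=\max\{-\gb(\xb_{t-1}),\,\qb_{t-1}+\gb(\xb_{t-1})\}$ with $\qb_0=\mathbf 0$, from which we read off
\begin{align}\label{eq:queue}
\lam_t\ge\mathbf 0,\qquad \qb_1\ge\mathbf 0,\qquad
\qb_t\ge\qb_{t-1}+\gb(\xb_{t-1}),\qquad \|\qb_t\|_1\le\|\qb_{t-1}\|_1+G .
\end{align}
Unrolling \eqref{eq:alpha} gives $\alpha_tD=S(1+b_t)B$, where
\begin{align}\label{eq:b}
b_t=H^2+\frac{L_f^2}{S^2}+L_g\Big(2G+\max_{s\in[t]}\|\qb_s\|_1\Big)
\end{align}
is nondecreasing. After division by $S$, the primal steps are
\begin{align}
\begin{aligned}\label{eq:steps}
\xb_t&=\argmin_{\xb\in\cX_0}\ \ip{\lb_{t-1}+\pb_t}{\xb}+(1+b_t)B(\xb,\tx_t),\\
\tx_{t+1}&=\argmin_{\xb\in\cX_0}\ \ip{\lb_{t}+\pb_t}{\xb}+(1+b_t)B(\xb,\tx_t).
\end{aligned}
\end{align}

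Let $M=\max_{t\in[T+1]}\|\qb_t\|_1$. The first lemma bounds the drift plus penalty over an arbitrary interval. Its right-hand side is linear in $M$ and does not depend on the length of the interval.

\begin{lemma}\label{lem:interval}
For all $\zb\in\cX_0$ and $1\le s\le t\le T+1$,
\begin{align}\label{eq:interval}
\frac12\|\qb_t\|_2^2-\frac12\|\qb_s\|_2^2
+\sum_{\tau=s}^{t-1}\bigg[\frac{f^\tau(\xb_\tau)-f^\tau(\zb)}{S}-\ip{\lam_\tau}{\gb(\zb)}\bigg]
\le C+2L_gr^2M .
\end{align}
\end{lemma}

The proof is in Appendix~\ref{sec:proof_interval}. At the Slater point $\zb=\breve\xb$, the summand in \eqref{eq:interval} is nonnegative whenever the queue is large. The sum can therefore be discarded on the final climb of the queue to its maximum, leaving a quadratic inequality for $M$.

\begin{lemma}\label{lem:queue}
We have $M\le C'+\sqrt KF\delta/(\varsigma S)$.
\end{lemma}

The proof is in Appendix~\ref{sec:proof_queue}.

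\subsection{Proof of Theorem \ref{thm:regret} and Theorem \ref{thm:violation}}\label{sec:proof_main}

Apply \eqref{eq:interval} with $s=1$, $t=T+1$ and $\zb=\xb^*$. Since $\ip{\lam_\tau}{\gb(\xb^*)}\le0$ and $\frac12\|\qb_1\|_2^2\le \frac12G^2\le C$,
\begin{align*}
\Regret(T)\le 2S\,(C+L_gr^2M).
\end{align*}
Summing the third relation in \eqref{eq:queue} gives
\begin{align*}
\Violation(T,k)\le q_{T+1,k}-q_{1,k}\le M .
\end{align*}
Both theorems now follow from Lemma~\ref{lem:queue}. \qed

\section{Extension to the Probability Simplex Case}\label{sec:extension}

Let $\cX_0$ be the probability simplex in $\RR^d$, with $\|\cdot\|=\|\cdot\|_1$ and $D(\xb,\yb)=\sum_ix_i\log(x_i/y_i)$. Then $\rho=1$ by Pinsker's inequality, $\delta\le2$, and $V_*=V_\infty$. Assumption~\ref{assump:bounded} fails here. \citet{qiu2023} therefore use a mixing step, as in \citet{wei2020}. Their second algorithm starts from $\xb_0=\tx_1=\mathbf 1/d$ and replaces the center $\tx_t$ in both \eqref{eq:primal} and \eqref{eq:inter} by
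\begin{align*}
\ty_t=\Big(1-\frac1T\Big)\tx_t+\frac1{Td}\mathbf 1 .
\end{align*}
It keeps $\eta$, $\gamma$, $\xi_t$ and $\alpha_0$, and sets
$\alpha_t=\max\{3(\eta L_f^2+\gamma^2L_gG)+2/\eta+3\xi_t,\ \alpha_{t-1}\}$.

\begin{theorem}[Regret and Constraint Violation]\label{thm:simplex}
Let Assumptions \ref{assump:global} and \ref{assump:slater} hold, and let $T>2$. The algorithm just described satisfies the explicit bounds of Theorems \ref{thm:regret} and \ref{thm:violation}, with $r^2=3\log(Td)+6$ there and in \eqref{eq:constants}. In particular,
\begin{align*}
\Regret(T)\le\cO\big(S\log^2(Td)+\varsigma^{-1}\log(Td)\big),\qquad
\Violation(T,k)\le\cO\big(\log(Td)+(\varsigma S)^{-1}\big),
\end{align*}
where $\cO$ hides factors polynomial in $H,F,G,L_g$ and $K$.
\end{theorem}

This contains both theorems in Section~6 of \citet{qiu2023}. Only Lemma~\ref{lem:interval} needs to be checked again, which we do in Appendix~\ref{sec:proof_extension}.

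\section{Conclusion}

The regret and violation bounds for online primal-dual mirror-prox both follow from the interval inequality \eqref{eq:interval}. Slater's condition is needed only to offset the losses. The growing proximal weight is absorbed by the square of the queue. Separating these two roles removes the window argument from the proof and removes the factor $1/\varsigma$ from the leading term of the regret.

\newpage
\appendix

\section{Proofs for Section \ref{sec:theory}}

\subsection{Proof of Lemma \ref{lem:interval}}\label{sec:proof_interval}

\begin{proof}
Fix $\zb\in\cX_0$, and abbreviate
\begin{align*}
m_\tau=\|\xb_\tau-\xb_{\tau-1}\|,\qquad
e_\tau=\|\tx_\tau-\xb_{\tau-1}\|,\qquad
v_\tau=\|\nabla f^\tau(\xb_\tau)-\nabla f^{\tau-1}(\xb_\tau)\|_*/S .
\end{align*}
With $P_\tau=\frac12\|\qb_\tau\|_2^2-\frac12\|\gb(\xb_{\tau-1})\|_2^2$, we will bound and then sum
\begin{align*}
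E_\tau=P_{\tau+1}-P_\tau+\frac{f^\tau(\xb_\tau)-f^\tau(\zb)}{S}-\ip{\lam_\tau}{\gb(\zb)} .
\end{align*}

\noindent\emph{Step 1: the dual update.}
The square of a maximum is at most the sum of the squares. So for real $q,u,a$,
\begin{align*}
\big(\max\{-u,\,q+u\}\big)^2-u^2\le(q+u)^2=q^2-a^2+2(q+a)u+(u-a)^2 .
\end{align*}
Take $q=q_{\tau,k}$, $u=g_k(\xb_\tau)$ and $a=g_k(\xb_{\tau-1})$, and sum over $k$. This gives
\begin{align*}
P_{\tau+1}-P_\tau\le\ip{\lam_\tau}{\gb(\xb_\tau)}+\tfrac12H^2m_\tau^2 .
\end{align*}
Compare $g_k$ with its tangent at $\xb_{\tau-1}$, using smoothness at $\xb_\tau$ and convexity at $\zb$:
\begin{align*}
g_k(\xb_\tau)-g_k(\zb)\le\ip{\nabla g_k(\xb_{\tau-1})}{\xb_\tau-\zb}+\tfrac12L_gm_\tau^2 .
\end{align*}
Since $\lam_\tau\ge\mathbf 0$ and $f^\tau$ is convex, it follows that
\begin{align}\label{eq:step1}
E_\tau\le\ip{\lb_\tau+\pb_\tau}{\xb_\tau-\zb}+\tfrac12\big(H^2+L_g\|\lam_\tau\|_1\big)m_\tau^2 .
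\end{align}

\noindent\emph{Step 2: the primal updates.}
Let $\yb=\tx_\tau$ and $w=b_\tau$, so that both steps in \eqref{eq:steps} have center $\yb$ and weight $1+w$. If $\xb^+$ minimizes $\ip{\hb}{\xb}+(1+w)B(\xb,\yb)$ over $\cX_0$, then first-order optimality and the definition of $B$ give, for every $\xb\in\cX_0$,
\begin{align*}
\frac{\ip{\hb}{\xb^+-\xb}}{1+w}\le\frac2\rho\ip{\nabla\omega(\xb^+)-\nabla\omega(\yb)}{\xb-\xb^+}
=B(\xb,\yb)-B(\xb,\xb^+)-B(\xb^+,\yb).
\end{align*}
This is the usual three-point inequality \citep{chen1993}. Applied to the two steps, it gives the first two lines below. The third follows from $\|\lb_\tau-\lb_{\tau-1}\|_*\le v_\tau+L_fm_\tau/S$ and the AM--GM inequality.
\begin{align*}
\ip{\lb_\tau+\pb_\tau}{\tx_{\tau+1}-\zb}
&\le(1+w)\big[B(\zb,\yb)-B(\zb,\tx_{\tau+1})-B(\tx_{\tau+1},\yb)\big],\\
\ip{\lb_{\tau-1}+\pb_\tau}{\xb_\tau-\tx_{\tau+1}}
&\le(1+w)\big[B(\tx_{\tau+1},\yb)-e_{\tau+1}^2-\|\xb_\tau-\yb\|^2\big],\\
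\ip{\lb_\tau-\lb_{\tau-1}}{\xb_\tau-\tx_{\tau+1}}
&\le\tfrac12v_\tau^2+\tfrac12(L_f/S)^2m_\tau^2+e_{\tau+1}^2 .
\end{align*}
The left-hand sides add up to the inner product in \eqref{eq:step1}. Also, $H^2+L_g\|\lam_\tau\|_1+L_f^2/S^2\le b_\tau$ by \eqref{eq:b}, because $\|\lam_\tau\|_1\le\|\qb_\tau\|_1+G$. Hence
\begin{align}\label{eq:step2}
E_\tau\le(1+w)\big[B(\zb,\yb)-B(\zb,\tx_{\tau+1})\big]
-w\big(e_{\tau+1}^2+\|\xb_\tau-\yb\|^2\big)+\tfrac12b_\tau m_\tau^2+\tfrac12v_\tau^2 .
\end{align}

\noindent\emph{Step 3: summation.}
Since $\frac12m_\tau^2\le\|\xb_\tau-\tx_\tau\|^2+e_\tau^2$, inequality \eqref{eq:step2} yields
\begin{align*}
E_\tau\le(1+b_\tau)\big[B(\zb,\tx_\tau)-B(\zb,\tx_{\tau+1})\big]+b_\tau\big[e_\tau^2-e_{\tau+1}^2\big]+\tfrac12v_\tau^2 .
\end{align*}
The lemma is trivial for $s=t$, so let $s<t$. For nondecreasing $c_\tau\ge0$ and any $a_\tau\in[0,A]$,
\begin{align}\label{eq:abel}
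\sum_{\tau=s}^{t-1}c_\tau(a_\tau-a_{\tau+1})\le c_sa_s+\sum_{\tau=s+1}^{t-1}(c_\tau-c_{\tau-1})a_\tau\le c_{t-1}A .
\end{align}
Apply this to both brackets with $A=r^2$, and use $\sum_\tau v_\tau^2\le V_*(T)/S^2\le1$, to obtain
\begin{align}\label{eq:sum}
\sum_{\tau=s}^{t-1}E_\tau\le2r^2(1+b_T)+\tfrac12 .
\end{align}
This implies \eqref{eq:interval}, because $P_t-P_s\ge\frac12\|\qb_t\|_2^2-\frac12\|\qb_s\|_2^2-\frac12G^2$ and $1+b_T\le2+H^2+2L_gG+L_gM$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:queue}}\label{sec:proof_queue}

\begin{proof}
Put $\theta=G+F\delta/(\varsigma S)$. Choose $t\in[T+1]$ with $\|\qb_t\|_1=M$. Let $s$ be the largest index in $[t]$ with $\|\qb_{s-1}\|_1\le\theta$; it exists because $\qb_0=\mathbf 0$. By \eqref{eq:queue}, $\|\qb_s\|_2\le\|\qb_s\|_1\le\theta+G$.

For $s\le\tau<t$ we have $\|\qb_\tau\|_1>\theta$, and so $\|\lam_\tau\|_1\ge\theta-G$. As $\lam_\tau\ge\mathbf 0$, Slater's condition gives
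\begin{align*}
-\ip{\lam_\tau}{\gb(\breve\xb)}\ge\varsigma\|\lam_\tau\|_1\ge\frac{F\delta}{S}\ge\frac{f^\tau(\breve\xb)-f^\tau(\xb_\tau)}{S}.
\end{align*}
Thus every summand in \eqref{eq:interval} is nonnegative for $\zb=\breve\xb$. Discarding the sum, we get
\begin{align*}
M^2\le K\|\qb_t\|_2^2\le K\big[(\theta+G)^2+2C\big]+4KL_gr^2M .
\end{align*}
For $a,c\ge0$, the inequality $M^2\le c+aM$ forces $M\le a+\sqrt c$. Therefore
\[
M\le4KL_gr^2+\sqrt K\,\big(\theta+G+\sqrt{2C}\big)=C'+\frac{\sqrt KF\delta}{\varsigma S}. \qedhere
\]
\end{proof}

\section{Proofs for Section \ref{sec:extension}}\label{sec:proof_extension}

\begin{proof}[Proof of Theorem \ref{thm:simplex}]
Keep the notation of Section~\ref{sec:theory} and Appendix~\ref{sec:proof_interval}, with $B=2D$. Now $\alpha_\tau=S(2+3b_\tau)$. The primal steps therefore have the form \eqref{eq:steps} with center $\ty_\tau$ and weight $1+w_\tau$, where $w_\tau=\frac32b_\tau$. Their minimizers are exponential reweightings of $\ty_\tau$. They thus have positive entries, and $\omega(\xb)=\sum_ix_i\log x_i$ is differentiable at them. Steps 1 and 2 used neither Assumption~\ref{assump:bounded} nor the particular values of $\yb$ and $w\ge0$. So \eqref{eq:step2} holds with $\yb=\ty_\tau$ and $w=w_\tau$.

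The mixing step satisfies
\begin{align*}
\|\ty_\tau-\tx_\tau\|_1\le\frac2T,\qquad
B(\zb,\ty_\tau)\le2\log(Td),\qquad
B(\zb,\ty_\tau)\le B(\zb,\tx_\tau)+\frac{2\log d}{T}.
\end{align*}
The first bound holds because $\delta\le2$, and the second because every entry of $\ty_\tau$ is at least $1/(Td)$. The third follows from the convexity of $B(\zb,\cdot)$ and $B(\zb,\mathbf 1/d)\le2\log d$.

By the first bound, $m_\tau^2\le3(\|\xb_\tau-\ty_\tau\|_1^2+4/T^2+e_\tau^2)$. Inserting this and the third bound into \eqref{eq:step2} gives
\begin{align*}
E_\tau\le(1+w_\tau)\big[B(\zb,\ty_\tau)-B(\zb,\ty_{\tau+1})\big]+w_\tau\big[e_\tau^2-e_{\tau+1}^2\big]+\tfrac12v_\tau^2
+(1+w_\tau)\frac{2\log d+4}{T}.
\end{align*}
Sum over the at most $T$ rounds $\tau=s,\dots,t-1$. Apply \eqref{eq:abel} to the two brackets, with $A=2\log(Td)$ and $A=4$ respectively:
\begin{align*}
\sum_{\tau=s}^{t-1}E_\tau\le(1+w_T)\big(4\log(Td)+8\big)+\tfrac12\le2\big(3\log(Td)+6\big)(1+b_T)+\tfrac12 .
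\end{align*}
This is \eqref{eq:sum} with $r^2=3\log(Td)+6$, so Lemma~\ref{lem:interval} holds with this $r$. The arguments in Appendix~\ref{sec:proof_queue} and Section~\ref{sec:proof_main} use only that lemma, the relations \eqref{eq:queue}, and Assumptions \ref{assump:global} and \ref{assump:slater}. They therefore give the stated explicit bounds. Finally, $r^2$, $C$ and $C'$ are all $\cO(\log(Td))$ for $T>2$.
\end{proof}

\end{document}
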